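\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\WW}{\mathbf{W}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Short Derivation of the Limiting Free Energy\\ for Heavy-Tailed Weight Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quality of a trained neural network can often be predicted from the spectra of its weight matrices. To explain this, Wilson et al.\ computed the limit of a Bayes free energy for spectra following the High-Temperature Marchenko-Pastur (HTMP) distribution, and optimized it over the spectral parameters. Their calculation rests on a quoted formula for the Stieltjes transform of this distribution. We give a short proof of both results, for all parameter values, that starts from the density and does without that formula. A Wronskian shows that the HTMP distribution function is proportional to the phase of Tricomi's function on its branch cut. Liouville's theorem then gives the log-determinant and the trace in a single step. We also show that the convexity and monotonicity of the limit persist when the spectral gap is positive.
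\end{abstract}

\section{Introduction}

Weight matrices of trained deep neural networks tend to have heavy-tailed spectra \citep{martin2021implicit}, and statistics of these spectra can rank models without any data \citep{martin2021predicting}. \citet{wilson2026} gave a statistical account of this observation. For a weight matrix $\WW$ with $d$ columns and a prior precision $\lambda>0$, they derived the relative Bayes free energy
\begin{equation}\label{eq:bfe}
\sF_d^\lambda(\WW)=\frac{\lambda}{2d}\Tr(\WW^T\WW)-\frac1{2d}\log\det\WW^T\WW+\frac12\log\frac{2\pi}{\lambda}.
\end{equation}
Their main theorem evaluates the limit of \eqref{eq:bfe} when the spectrum follows the High-Temperature Marchenko-Pastur (HTMP) distribution of \citet{hodgkinson2025}. A companion theorem identifies the best heaviness of the tail.

The difficulty is to integrate $x$ and $\log(z+x)$ against a density that has the squared modulus of Tricomi's function $U$ in its denominator. \citet{wilson2026} begin with the Stieltjes transform of this density, a ratio of Tricomi functions which they take from \citet{ismail1988}. They integrate the ratio to get the log-determinant, expand it asymptotically to get the trace, and use it again to get monotonicity. We replace all of this, including the quoted formula, by one observation.

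\begin{tcolorbox}
Let $L$ be the logarithmic potential of the HTMP density, and let $a$ be the first parameter of $U$. On the branch cut, $U$ and $e^{aL}$ have opposite phases. Their product is therefore entire. It is also bounded, and so $Ue^{aL}=1$.
\end{tcolorbox}

We never divide by $U$ or take its logarithm at a non-real point. As a result, we do not need to know where its complex zeros lie. The only inputs about $U$ are its expression in Kummer series and its behavior at $0$ and $\infty$.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the limit theorem of \citet[Theorem 2]{wilson2026} directly from the HTMP density.
\item We deduce their optimality theorem \citep[Theorem 3]{wilson2026} by scaling and a one-line comparison of a sum with an integral.
\item We extend the convexity and monotonicity statements to every spectral gap.
\end{enumerate}

Section~\ref{sec:background} reviews earlier derivations and lists the facts we use. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses them. The complete proofs of the two theorems are in Appendices~\ref{app:limit} and~\ref{app:opt}. Appendix~\ref{app:further} contains two supplements on which those proofs do not depend.

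\section{Related work \& background}\label{sec:background}

\paragraph{Stieltjes transforms.}
The identity $U=e^{-aL}$ is known; what we contribute is its proof. In differentiated form it goes back to \citet{ismail1979}, who obtained it by Stieltjes inversion; see \citet{ferreira2021} for an integrated form. That route needs $U'/U$ to be holomorphic off the cut, so the complex zeros of $U$ must first be excluded. \citet{ismail1988} obtained the same density and transform in their study of associated Laguerre polynomials.

\paragraph{High-temperature ensembles.}
\citet{allez2013} found the density as a limit of beta-Wishart ensembles, by deriving and solving a Riccati equation for the Stieltjes transform. \citet{trinh2019} proved almost sure convergence using a duality for moments. The shortest earlier argument that we know is that of \citet{nakano2024}, who show that the limit is the inverse Markov--Krein transform of a gamma law (see also \citealp{mergny2021}). Their statement is equivalent to $U=e^{-aL}$ for the limiting measure. Its inputs are the tridiagonal model of \citet{dumitriu2002}, the Dirichlet law of its spectral weights, and convergence of moments. It does not by itself identify the measure with the HTMP density, a step for which \citet{trinh2019} appeal to \citet{ismail1988}.

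\paragraph{Phase arguments.}
Both of our tools are classical. Wronskians are used with this density by \citet{allez2013} and \citet{ferreira2021}. The phase formula in Lemma~\ref{lem:phase} appears in \citet{wilson2026}, where it is deduced from the Stieltjes transform and used for fitting. We prove it directly and run the implication in the other direction. Cancelling a boundary phase and applying Liouville's theorem is the standard method for scalar Riemann--Hilbert problems \citep{muskhelishvili1953}. To our knowledge, it has not been used to shorten this calculation.

\paragraph{Standard facts.}
Let $\HH$ be the open upper half-plane. Fix $0<a<c$, put $b=1+a-c<1$, and write $f(z)=U(a,b;z)$ for $0\le\arg z\le\pi$. This function is holomorphic in $\HH$, continuous on $\overline\HH\setminus\{0\}$, and real on $(0,\infty)$. We use the following facts from \citet[\S13.2 and \S13.7]{dlmf}.
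\begin{description}
\item[(U1)] For $b\notin\mathbb Z$, with $M={}_1F_1$,
\[
f(z)=A\,M(a,b;z)+B\,z^{1-b}M(c,2-b;z),\qquad A=\frac{\Gamma(1-b)}{\Gamma(c)},\quad B=\frac{\Gamma(b-1)}{\Gamma(a)}.
\]
Each term solves Kummer's equation $zw''+(b-z)w'-aw=0$. For $z\neq0$, both $f(z)$ and $f'(z)$ are continuous in $b$, including at the integers.
\item[(U2)] $f$ extends continuously to $0$, with $f(0)=\Gamma(1-b)/\Gamma(c)>0$.
\item[(U3)] $z^af(z)=1-ac/z+O(|z|^{-2})$ as $z\to\infty$, uniformly in $\overline\HH$.
\end{description}
We also use the Schwarz reflection principle \citep[Theorem 11.14]{rudin1987}: if $g$ is holomorphic in $\HH$ and $\Im g(z)\to0$ whenever $z$ tends to a real point, then $g$ extends to an entire function with $g(\bar z)=\overline{g(z)}$.

\section{Heavy-tails and free energy}\label{sec:results}

\paragraph{Notation.}
The parameters are $\kappa,\beta,\lambda>0$, $\gamma\in(0,1)$ and $\tau\ge0$. From now on,
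\[
a=\frac\kappa2,\qquad c=\frac{\kappa}{2\gamma},\qquad b=1+a-c,\qquad h=\frac\kappa\beta .
\]
The ratio $h$ is the \emph{heaviness}. We regard $\gamma$ and $\lambda$ as fixed.

\subsection{Trained weight spectra}

Let $Y$ be a random variable with the probability density
\begin{equation}\label{eq:htmp}
\rho(x)=\frac{x^{-b}e^{-x}}{\Gamma(a+1)\Gamma(c)\,|f(-x)|^2},\qquad x>0.
\end{equation}
By definition, $\mathbf{HTMP}_{\kappa,\gamma,\beta}$ is the law of $Y/\beta$. We write $X=\tau+Y/\beta$ for its shift by the spectral gap.

\begin{assumption}\label{ass:main}
Let $\WW\in\mathbb R^{d'\times d}$ with $d\to\infty$ and $d/d'\to\gamma$. Let $\nu_d$ be the empirical spectral distribution of $\WW^T\WW$, and let $\tau_d$ be its smallest eigenvalue.
\begin{enumerate}
\item[(i)] In probability, $\tau_d\to\tau$ and the empirical spectral distribution of $\WW^T\WW-\tau_dI$ converges weakly to $\mathbf{HTMP}_{\kappa,\gamma,\beta}$.
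\item[(ii)] For some $\epsilon>0$, the sequence $\int x^{1+\epsilon}\,d\nu_d$ is bounded in probability.
\item[(iii)] For every $\eta>0$, $\displaystyle\lim_{\delta\downarrow0}\limsup_{d\to\infty}\mathbb P\Big(\int_{[0,\delta]}|\log x|\,d\nu_d>\eta\Big)=0$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \citet{wilson2026}. They state (ii) and (iii) without a mode of convergence. Whether their conditions are read almost surely or in expectation, they imply the ones above.

Everything we need to know about $\rho$ is in the next result, which is proved in Appendix~\ref{app:potential}.

\begin{proposition}[Logarithmic potential]\label{prop:potential}
For $z\in\HH\cup[0,\infty)$,
\begin{equation}\label{eq:key}
f(z)=\exp\big(-a\,\Ex\log(z+Y)\big).
\end{equation}
Moreover, $\Ex Y=c$.
\end{proposition}

\subsection{Limiting free energy}

\begin{theorem}[{\citealp[Theorem 2]{wilson2026}}]\label{thm:main}
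Under Assumption~\ref{ass:main}, $\sF_d^\lambda(\WW)$ converges in probability to
\begin{equation}\label{eq:limit}
\sF_\infty^\lambda=\frac\lambda2\Big(\frac{\kappa}{2\gamma\beta}+\tau\Big)+\frac1\kappa\log U\Big(\frac\kappa2,\,1-\frac{\kappa}{2\gamma}+\frac\kappa2;\,\beta\tau\Big)+\frac12\log\frac{2\pi\beta}{\lambda}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By (U2), the limit of \eqref{eq:limit} as $\tau\to0$ is its value at $\tau=0$. The next theorem describes how it depends on the shape of the spectrum, and is proved in Appendix~\ref{app:opt}.

\begin{theorem}[{\citealp[Theorem 3]{wilson2026}}]\label{thm:opt}
The following hold.
\begin{description}
\item[a.] For fixed $\kappa$ and $\tau$, the first moment $\Ex X$ and the Shannon transform $\Ex\log(1+X/x)$, $x>0$, are strictly increasing in $h$.
\item[b.] For fixed $\kappa$ and $\tau=0$, $\sF_\infty^\lambda$ is strictly convex and coercive in $h\in(0,\infty)$. Its unique minimizer is $h^*=2\gamma/\lambda$.
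\item[c.] For $\tau=0$ and $\beta=\lambda\kappa/(2\gamma)$, $\sF_\infty^\lambda$ is strictly decreasing in $\kappa$.
\end{description}
\end{theorem}

Fitted spectra have $\tau>0$, so it is useful to know that the restriction to $\tau=0$ is not needed for convexity or monotonicity. We prove this in Appendix~\ref{app:gap}.

\begin{proposition}[Positive gap]\label{prop:gap}
For every $\tau\ge0$, $\sF_\infty^\lambda$ is strictly convex in $h$ at fixed $\kappa$, and strictly decreasing in $\kappa$ at every fixed $h$.
\end{proposition}

\section{Conclusion \& discussion}\label{sec:conclusion}

The Tricomi function in the limiting free energy is the same one that appears in the HTMP density, because the density is a constant multiple of the derivative of its phase. Once this is seen, the log-determinant comes from Liouville's theorem and the trace comes from the $1/z$ term of the same identity. The argument uses no orthogonal polynomials, matrix models or Stieltjes inversion.

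\paragraph{Limitations \& future work.}
We take \eqref{eq:bfe} and the HTMP hypothesis as given, and do not revisit the derivation of \eqref{eq:bfe} or its empirical link with model quality. The proof uses that \eqref{eq:htmp} has total mass one. This is part of Assumption~\ref{ass:main}(i), but so that nothing is concealed in it, we verify it independently in Appendix~\ref{app:mass}. The same method may apply to other spectral laws whose density is a Wronskian divided by a squared modulus, such as the high-temperature Jacobi law.

\appendix
\section*{Appendices}

\section{Derivation of the limit}\label{app:limit}

We first compute the phase of $f$ on the cut, then cancel it, and finally pass to the limit in \eqref{eq:bfe}. Write $F(x)=\int_0^x\rho(t)\,dt$ for $x>0$, and $F(x)=0$ for $x\le0$.

\subsection{Phase on the cut}

\begin{lemma}[Phase]\label{lem:phase}
For $x\ge0$, we have $f(-x)\ne0$ and $f(-x)=|f(-x)|\,e^{-i\pi aF(x)}$.
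\end{lemma}

\begin{proof}
Put $y(x)=f(-x)$, and suppose first that $b\notin\mathbb Z$. By (U1), $y=Ay_1+Be^{i\pi(1-b)}y_2$, where
\[
y_1(x)=M(a,b;-x),\qquad y_2(x)=x^{1-b}M(c,2-b;-x)
\]
are real solutions of $xy''+(b+x)y'+ay=0$. By Abel's formula, their Wronskian $y_1y_2'-y_1'y_2$ is a multiple of $x^{-b}e^{-x}$. The leading terms $y_1\sim1$ and $y_2\sim x^{1-b}$ at $0$ show that the multiple is $1-b$. Since $\Gamma(2-b)\Gamma(b-1)=-\pi/\sin(\pi(1-b))$, we get, for $x>0$,
\[
\Im(\bar y\,y')=AB\sin(\pi(1-b))\,(1-b)\,x^{-b}e^{-x}=-\frac{\pi\,x^{-b}e^{-x}}{\Gamma(a)\Gamma(c)}.
\]
The two outer expressions are continuous in $b$, so they also agree for integer $b$. In particular, $y$ does not vanish on $(0,\infty)$, and $y(0)>0$ by (U2). The continuous argument of $y$ that starts at $0$ has derivative $\Im(\bar y\,y')/|y|^2$, which equals $-\pi a\rho$ by \eqref{eq:htmp}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:potential}}\label{app:potential}

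By (U3), $\rho(x)=O(x^{2a-b}e^{-x})$ at infinity, so $\Ex Y<\infty$. Define
\[
L(z)=\Ex\log(z+Y),\qquad g(z)=f(z)\,e^{aL(z)}.
\]
These are holomorphic in $\HH$ and continuous on $\HH\cup(0,\infty)$.

\emph{The function $g$ is bounded.} Jensen's inequality gives $e^{a\Re L(z)}\le(|z|+\Ex Y)^a$. Now apply (U2) and (U3).

\emph{It is real on the boundary.} Let $z\in\HH$ tend to a real point $-x$. By bounded convergence,
\[
\Im L(z)=\Ex\arg(z+Y)\longrightarrow\pi\,\mathbb P(Y<x)=\pi F(x).
\]
Hence $f(z)e^{ia\Im L(z)}\to f(-x)e^{i\pi aF(x)}$. This limit is real, by Lemma~\ref{lem:phase} if $x\ge0$, and because $f$ is real on $(0,\infty)$ if $x<0$. The remaining factor $e^{a\Re L(z)}$ stays bounded, so $\Im g(z)\to0$.

By reflection, $g$ extends to a bounded entire function, and by Liouville's theorem it is constant. As $z\to+\infty$,
\[
g(z)=z^af(z)\,\exp\big(a\,\Ex\log(1+Y/z)\big)\longrightarrow1.
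\]
Thus $g=1$, which is \eqref{eq:key} on $\HH\cup(0,\infty)$. The case $z=0$ follows by monotone convergence and (U2). Finally, dominated convergence, \eqref{eq:key} and (U3) give
\[
\Ex Y=\lim_{z\to+\infty}z\,\Ex\log(1+Y/z)=-\frac1a\lim_{z\to+\infty}z\log\big(z^af(z)\big)=c. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\varphi(x)=\lambda x-\log x$, with $\varphi(0)=+\infty$, so that $2\sF_d^\lambda=\int\varphi\,d\nu_d+\log(2\pi/\lambda)$. By Proposition~\ref{prop:potential},
\[
\Ex X=\tau+\frac c\beta,\qquad \Ex\log X=-\frac1a\log f(\beta\tau)-\log\beta .
\]
Therefore \eqref{eq:limit} can be written as
\begin{equation}\label{eq:mean}
2\sF_\infty^\lambda=\Ex\varphi(X)+\log(2\pi/\lambda).
\end{equation}

It remains to check that $\int\varphi\,d\nu_d\to\Ex\varphi(X)$ in probability, which is a routine truncation. For $0<\delta<1$, let $R_\delta$ be the maximum of $\varphi$ on $[\delta,1/\delta]$, and put $\varphi_\delta=\min(\varphi,R_\delta)$. This function is bounded and uniformly continuous on $[0,\infty)$, so $\int\varphi_\delta\,d\nu_d\to\Ex\varphi_\delta(X)$ in probability by (i). Since $R_\delta\ge\varphi(1)=\lambda$,
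\[
0\le\varphi(x)-\varphi_\delta(x)\le|\log x|\,\mathbf 1_{\{x\le\delta\}}+\lambda\delta^\epsilon x^{1+\epsilon}.
\]
By (ii) and (iii), the $\nu_d$-integral of the right side tends to $0$ in probability as $d\to\infty$ and then $\delta\downarrow0$. Also, $\Ex\varphi_\delta(X)\uparrow\Ex\varphi(X)$ by monotone convergence. \hfill$\square$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We have $X=\tau+hY/\kappa$, where $Y>0$ and the law of $Y$ does not depend on $h$ when $\kappa$ is fixed.

\paragraph{a.} The variable $X$ is strictly increasing in $h$, and hence so are both expectations.

\paragraph{b.} For $\tau=0$, \eqref{eq:mean} gives
\[
2\sF_\infty^\lambda=\frac{\lambda h}{2\gamma}-\log h+C,
\]
where $C$ does not depend on $h$. This is strictly convex, tends to $+\infty$ at both ends of $(0,\infty)$, and has zero derivative at $h=2\gamma/\lambda$.

\paragraph{c.} Here $\beta=\lambda c$ and $a=\gamma c$. With $\psi=\Gamma'/\Gamma$, \eqref{eq:limit} and (U2) give
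\[
2\sF_\infty^\lambda-1-\log2\pi=\log c-\frac{\log\Gamma(c)-\log\Gamma((1-\gamma)c)}{\gamma c}=\frac1\gamma\int_{1-\gamma}^1\big(\log c-\psi(sc)\big)\,ds.
\]
The integrand has $c$-derivative $1/c-s\psi'(sc)$. This is negative because
\[
\psi'(x)=\sum_{n\ge0}\frac1{(x+n)^2}>\int_0^\infty\frac{dt}{(x+t)^2}=\frac1x .
\]
Since $c=\kappa/(2\gamma)$, the claim follows. \hfill$\square$

\section{Further details}\label{app:further}

\subsection{Total mass of the density}\label{app:mass}

We verify that \eqref{eq:htmp} integrates to one for all $0<a<c$. Fix $c$, and write $f_a$ and $\rho_a$ to show the dependence on $a$. Lemma~\ref{lem:phase} did not use the normalization. We need the standard integral representation \citep[13.4.4 and 13.2.40]{dlmf}
\begin{equation}\label{eq:gamma}
f_a(z)=\frac1{\Gamma(c)}\int_0^\infty(z+t)^{-a}\,t^{c-1}e^{-t}\,dt,\qquad z\in\HH\cup[0,\infty).
\end{equation}

Suppose that $f_a$ has no zero in $\HH$. By \eqref{eq:gamma} and Lemma~\ref{lem:phase}, it then has a continuous argument $\Theta$ on $\overline\HH$, with $\Theta=0$ on $[0,\infty)$ and $\Theta(-x)=-\pi aF(x)$. Following a large semicircle and using (U3) gives $\Theta(-x)\to-\pi a$ as $x\to\infty$. Hence $\rho_a$ has mass one, and Proposition~\ref{prop:potential} applies to it.

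We now show by induction on $\lceil a\rceil$ that $f_a$ has no zero in $\HH$. For $a\le1$, \eqref{eq:gamma} gives $\Im f_a<0$ there. For $a>1$, differentiate \eqref{eq:gamma} and \eqref{eq:key} with parameter $a-1$ to get
\[
f_a(z)=-\frac{f_{a-1}'(z)}{a-1}=f_{a-1}(z)\int_0^\infty\frac{\rho_{a-1}(x)}{z+x}\,dx .
\]
The first factor is non-zero by induction, and the second has negative imaginary part. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Strict convexity follows from \eqref{eq:mean}, since $\varphi$ is strictly convex and $X=\tau+hY/\kappa$.

For monotonicity, put $Z_c=Y/c$. Then $\Ex Z_c=1$ and $X=\tau+hZ_c/(2\gamma)$. By \eqref{eq:mean}, it suffices to show that $\Ex\log(w+Z_c)$ is strictly increasing in $c$ for every $w\ge0$. For $w>0$, define
\[
u_c(w)=\Ex\frac{w}{w+Z_c}.
\]
This function has a positive derivative, and has limits $0$ at $0$ and $1$ at $\infty$. By \eqref{eq:key}, $u_c(w)=-zf'(z)/(af(z))$ at $z=cw$. Kummer's equation therefore becomes the Riccati equation (compare \citealp{allez2013})
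\begin{equation}\label{eq:riccati}
\frac wc\,u_c'=\gamma u_c^2+(1-\gamma+w)\,u_c-w .
\end{equation}

Let $c_1<c_2$. The difference $u_{c_1}-u_{c_2}$ tends to $0$ at both ends of $(0,\infty)$. If it were not everywhere positive, it would attain a non-positive minimum at an interior point. There $u_{c_1}'=u_{c_2}'>0$, so the left side of \eqref{eq:riccati} is strictly larger for $c_1$. The right side is increasing in $u_c>0$, which forces $u_{c_1}>u_{c_2}$ at that point, a contradiction. Hence $u_{c_1}>u_{c_2}$ everywhere.

For $w>0$ we have $\Ex\log(w+Z_c)=\log w+\int_w^\infty(1-u_c(t))\,t^{-1}dt$, and so
\[
\Ex\log(w+Z_{c_2})-\Ex\log(w+Z_{c_1})=\int_w^\infty\frac{u_{c_1}(t)-u_{c_2}(t)}{t}\,dt>0 .
\]
By monotone convergence, this also holds at $w=0$. \hfill$\square$

\end{document}
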